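# How simply can one prove that policy gradients are hard to estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziemann, Tsiamis, Sandberg and Matni proved a local minimax lower bound for estimating the policy gradient of a linear quadratic regulator. We give a short proof of their theorem, with the same constants, from one Lyapunov calculation and the inequality $\log y\ge 1-1/y$. The proof does not use the policy gradient formula, optimality of the controller, Le Cam's lemma or Pinsker's inequality. It applies at every stabilizing gain, and it also gives a bound that remains informative at large divergence.

## 1 Introduction

Policy gradient methods improve a controller by following gradients estimated from data. For the linear quadratic regulator (LQR), Ziemann et al. [2022, Theorem 1] showed that the accuracy of every such estimate is limited by the conditioning of the closed loop. Their theorem compares two systems that generate similar data but have different gradients. In this paper we reduce that comparison to two elementary calculations.

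**Problem Formulation.** A system $S=(A,B)$ evolves according to
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$
where $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and the $w_t$ are independent $N(0,\Sigma_W)$ vectors. Given symmetric weights $Q$ and $R$, the feedback $u_t=Kx_t$ has cost
$$J(K;S)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbf E\left[x_t^\top Qx_t+u_t^\top Ru_t\right]. \tag{2}$$

A learner who does not know $S$ records the states and inputs of $N$ trajectories of length $T$, and then estimates $\nabla_KJ(K;S)$. We fix an arbitrary rule for choosing the inputs, which may be adaptive and randomized. Ziemann et al. also impose an input energy budget. Our argument holds with or without it.

### 1.1 Related Work

The closest work is Ziemann et al. [2022], which contains the only earlier proof of the theorem that we know. It has five steps:

1. Express the cost through the value matrix (their Lemma 1).
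2. Pass to a deterministic problem and import the gradient formula of Fazel et al. [2018] (their Lemma 2).
3. Simplify this formula on a pair of hard instances, using first-order optimality (their Lemma 3).
4. Bound the risk in terms of total variation by the method of Le Cam [1973] (their Lemma 7).
5. Import Pinsker's inequality.

We keep their pair of instances, which was used earlier by Simchowitz and Foster [2020], and their use of the triangle inequality. The later lower bounds of Lee et al. [2023, 2026] concern excess control cost and rely on the van Trees inequality.

Both of our calculations have classical roots. Differentiating a Lyapunov equation and pairing it with its adjoint is a standard sensitivity argument; see Levine and Athans [1970]. Inequality (9) below is known for hypothesis tests. It is the equal-error case of a bound of Wald [1945], and the two-hypothesis case of the inequality of Gushchin [2003] and Birgé [2005]. Gushchin, and also Gerchinovitz et al. [2020], work with $[0,1]$-valued variables in place of events, as we do. Bounding a divergence by tangent lines of the logarithm is the familiar variational device found, for example, in Nguyen et al. [2010]. We claim none of these ideas as new, and we invoke none of these results.

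### 1.2 Contribution

We give a self-contained proof of the theorem, based on two observations.

- **Only the difference of the gradients is needed.** We subtract before solving for anything. All terms involving $B$, and the derivative of the stage cost, then cancel. This replaces steps 1–3 and computes neither gradient.
- **The theorem concerns the larger of two risks.** Both risks therefore obey the same upper bound. In this symmetric situation, one pointwise bound on the log-likelihood ratio gives the required constant. This replaces steps 4 and 5, including the proof of Pinsker's inequality.

The whole argument consists of Section 1.3 and the two proofs in Section 2.1.

### 1.3 Preliminaries

We write $\|\cdot\|$ for the operator norm. Let $\mathbf P_i$ be the law of the data under a system $S_i$, with expectation $\mathbf E_i$. The Kullback–Leibler divergence is $d_{\mathsf{KL}}(S_1,S_2)\triangleq\mathbf E_1\log(d\mathbf P_1/d\mathbf P_2)$ if $\mathbf P_1\ll\mathbf P_2$, and $+\infty$ otherwise.

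A gain $K$ stabilizes $S$ if $L=A+BK$ has spectral radius less than one. In that case $L^t\to0$, so the linear maps $X\mapsto X-LXL^\top$ and $X\mapsto X-L^\top XL$ are injective, and hence invertible. The gramian $\Gamma=\Gamma_{K,S}$ and the value matrix $P=P_{K,S}$ are the unique solutions of
$$\Gamma-L\Gamma L^\top=\Sigma_W,\qquad P-L^\top PL=Q+K^\top RK. \tag{3}$$
Both are symmetric, by uniqueness.

**Policy Gradients.** Under the feedback $K$, the covariances $\mathbf Ex_tx_t^\top$ are the partial sums of $\Gamma=\sum_{j\ge0}L^j\Sigma_W(L^j)^\top$. Therefore
$$J(K;S)=\operatorname{tr}\left[(Q+K^\top RK)\Gamma_{K,S}\right]. \tag{4}$$
By Cramer's rule applied to (3), both $\Gamma_{K,S}$ and $J(K;S)$ are smooth in $K$ on the open set of stabilizing gains.

## 2 A Lower Bound for Gradient Estimation

### 2.1 Local Minimax Complexities

Let $d$ be any metric on the set of stabilizable systems. Following Ziemann et al., define
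$$\mathfrak M_d(\varepsilon;S,K)\triangleq\inf_{\hat g}\ \sup_{S':\,d(S,S')\le\varepsilon}\mathbf E_{S'}\left\|\nabla_KJ(K;S')-\hat g\right\|, \tag{5}$$
where $\hat g$ ranges over measurable functions of the data. As in their work, the loss is infinite on systems that $K$ does not stabilize. We make no use of such systems.

**The Hard Instances.** Fix $S_1=(A,B)$ and a stabilizing gain $K$. For $\Delta\in\mathbb R^{d_x\times d_u}$, set
$$S_2=S_2(\Delta)\triangleq(A-\Delta K,\ B+\Delta).$$
Under $K$, both systems have the closed-loop matrix $L=A+BK$. By (3), they also share $\Gamma=\Gamma_{K,S_1}$ and $P=P_{K,S_1}$.

**Lemma 1.** *The gradients of the two systems satisfy*
$$\nabla_KJ(K;S_2)-\nabla_KJ(K;S_1)=2\Delta^\top PL\Gamma. \tag{6}$$

*Proof of Lemma 1.* Fix a direction $H\in\mathbb R^{d_u\times d_x}$. At the gain $K+sH$, the two closed-loop matrices are $L+sBH$ and $L+sBH+s\Delta H$. Let $D$ be the derivative of $\Gamma_{K+sH,S_2}-\Gamma_{K+sH,S_1}$ at $s=0$. Differentiate the first equation in (3) for each system and subtract. The terms containing $BH$ cancel, leaving
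$$D-LDL^\top=\Delta H\Gamma L^\top+L\Gamma H^\top\Delta^\top. \tag{7}$$
The two gramians agree at $s=0$. Hence (4), the second equation in (3), and (7) give
$$
\begin{aligned}
\frac{d}{ds}\Big[J(K+sH;S_2)-J(K+sH;S_1)\Big]_{s=0}
&=\operatorname{tr}\left[(P-L^\top PL)D\right]\\
&=\operatorname{tr}\left[P(D-LDL^\top)\right]
=2\operatorname{tr}\left[H^\top\Delta^\top PL\Gamma\right].
\end{aligned}
$$
Since $H$ is arbitrary, this is (6). $\blacksquare$

We can now state the main result. For the optimal gain $K=K_\star(S_1)$, it is exactly Theorem 1 of Ziemann et al. [2022].

**Theorem 1.** *For every gain $K$ that stabilizes $S_1=(A,B)$,*
$$\mathfrak M_d(\varepsilon;S_1,K)\ge\sup_{d(S_1,S_2(\Delta))\le\varepsilon}\left\|\Delta^\top P_{K,S_1}(A+BK)\Gamma_{K,S_1}\right\|\left(1-\sqrt{\tfrac12d_{\mathsf{KL}}(S_1,S_2(\Delta))}\right). \tag{8}$$

In other words, an estimator can improve much on guessing the midpoint of the two gradients only if the data distinguish the two systems.

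*Proof of Theorem 1.* Fix an admissible $\Delta$ and an estimator $\hat g$. For $i=1,2$, let $\ell_i=\|\nabla_KJ(K;S_i)-\hat g\|$, and write
$$\gamma=\|\Delta^\top PL\Gamma\|,\qquad \kappa=d_{\mathsf{KL}}(S_1,S_2),\qquad m=\max(\mathbf E_1\ell_1,\mathbf E_2\ell_2).$$
It suffices to show that $m\ge\gamma(1-\sqrt{\kappa/2})$. There is nothing to prove unless $m<\gamma$ and $\kappa<\infty$. In that case we claim that
$$\kappa\ge v\log\frac{1+v}{1-v}\qquad\text{whenever }0<v<1-m/\gamma. \tag{9}$$
The right side equals $2v(v+v^3/3+\cdots)\ge2v^2$, so the theorem follows on letting $v\uparrow1-m/\gamma$.

To prove (9), note that $\ell_1+\ell_2\ge2\gamma$ by Lemma 1 and the triangle inequality. The weights $z_i=\ell_i/(\ell_1+\ell_2)$ thus sum to one and satisfy
$$\mathbf E_iz_i\le\frac m{2\gamma}\le\frac{1-v}2,\qquad i=1,2. \tag{10}$$
Put $c=(1+v)/(1-v)>1$ and $r=d\mathbf P_1/d\mathbf P_2$. Apply $\log y\ge1-1/y$ at $y=cr$ and at $y=r/c$, and average the two inequalities with weights $z_1$ and $z_2$ respectively. This gives, $\mathbf P_1$-almost surely,
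$$\log r\ \ge\ (1-2z_1)\log c+1-\frac{cz_2+(1-z_2)/c}{r}.$$
Now apply $\mathbf E_1$. For $h\ge0$ we have $\mathbf E_1[h/r]=\mathbf E_2[h\mathbf 1_{r>0}]\le\mathbf E_2h$, so (10) yields
$$\kappa\ \ge\ v\log c+1-\left(c\cdot\frac{1-v}2+\frac1c\cdot\frac{1+v}2\right)=v\log c.$$
This is (9). $\blacksquare$

### 2.2 Consequences of the Proof

**Large Divergence.** The last factor in (8) is nonpositive once the divergence reaches $2$. Inequality (9) remains useful beyond that point.

**Corollary 1.** *In the setting of Theorem 1,*
$$\mathfrak M_d(\varepsilon;S_1,K)\ge\frac23\sup_{d(S_1,S_2(\Delta))\le\varepsilon}\|\Delta^\top PL\Gamma\|\,e^{-d_{\mathsf{KL}}(S_1,S_2(\Delta))}.$$

*Proof of Corollary 1.* We may again assume $m<\gamma$ and $\kappa<\infty$. By (9) and the inequality $y\log y\ge-1/e$ at $y=1-v$,
$$\kappa\ge-v\log(1-v)\ge-\log(1-v)-1/e.$$
Letting $v\uparrow1-m/\gamma$ gives $m\ge e^{-1/e}\gamma e^{-\kappa}$, and $e^{-1/e}>2/3$. $\blacksquare$

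This exponential form is familiar from the inequality of Bretagnolle and Huber [1979], which gives the constant $1/2$ when combined with Le Cam's lemma.

**A Case of Equality.** Fix $\Delta\neq0$ and $\varepsilon>0$. Consider the metric that puts $S_1$ and $S_2$ at distance $\varepsilon$, and every other pair of distinct systems at distance $2\varepsilon$. The ball in (5) is then $\{S_1,S_2\}$. If the experiment uses $u_t=Kx_t$, the two data laws coincide and (8) reads $\mathfrak M_d\ge\gamma$. Guessing the midpoint of the gradients has risk equal to half their distance, which is $\gamma$. Thus (8) can hold with equality. This also shows that the theorem itself implies that the gradients are at least $2\gamma$ apart, which is all that we used from Lemma 1.

## 3 Extension to Partially Observed Systems

The proof of Theorem 1 uses nothing about the form of the data. It therefore also applies to systems $G=(A,B,C)$ observed through $y_t=Cx_t+\eta_t$, where $\eta_t$ is Gaussian measurement noise.

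In this setting Ziemann et al. estimate the gradient of a restricted cost. Up to a term independent of $K$, this is the cost (4) with $\Sigma_W$ replaced by $\Sigma_{\nu,G}$, the steady-state covariance of the noise driving the Kalman filter. We consider systems for which this steady state exists. Let $K_\star$ be the LQR gain of $(A,B)$, take $P$ and $L$ at $K_\star$, and let $\Gamma_G$ solve $\Gamma_G-L\Gamma_GL^\top=\Sigma_{\nu,G}$. Define $\mathfrak M_d$ and $d_{\mathsf{KL}}$ as before, now for input-output data.

**Corollary 2.** *Let $G_1=(A,B,C)$ and $G_2=(A-\Delta K_\star,B+\Delta,C)$, with $d(G_1,G_2)\le\varepsilon$. Then*
$$\mathfrak M_d(\varepsilon;G_1,K_\star)\ge\|\Delta^\top PL\Gamma_{G_2}\|\left(1-\sqrt{\tfrac12d_{\mathsf{KL}}(G_1,G_2)}\right).$$

*Proof of Corollary 2.* The LQR gain is optimal for $(A,B)$ under every noise covariance. The gradient for $(A,B)$ at $K_\star$ therefore vanishes under both $\Sigma_{\nu,G_1}$ and $\Sigma_{\nu,G_2}$. By Lemma 1 with covariance $\Sigma_{\nu,G_2}$, the gradients for $G_2$ and $G_1$ differ by $2\Delta^\top PL\Gamma_{G_2}$. The proof of Theorem 1 now applies unchanged. $\blacksquare$

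Theorem 2 of Ziemann et al. is stated with $\Gamma_{G_1}$ in place of $\Gamma_{G_2}$. The two agree when $\Delta K_\star=0$, as in their example on Markov parameters, because the filter covariance does not depend on $B$. In general the perturbation changes $A$ and can change that covariance, so we claim only the version above.

## 4 Discussion

We proved the lower bound of Ziemann et al. [2022, Theorem 1] directly from the definitions. The control-theoretic input is the single Lyapunov equation (7), and the statistical input is an average of two tangent-line bounds for the logarithm. Since the statement and its constants are unchanged, the proof can be substituted wherever that theorem is used. It also works verbatim for any matrix norm, and for any i.i.d. centered noise with covariance $\Sigma_W$.

## References

- L. Birgé. A new lower bound for multiple hypothesis testing. *IEEE Transactions on Information Theory*, 51(4), 2005.
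- J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47, 1979.
- M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 35(2), 2020. arXiv:1702.05985.
- A. A. Gushchin. On Fano's lemma and similar inequalities for the minimax risk. *Theory of Probability and Mathematical Statistics*, 67, 2003.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1), 1973.
- B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni. The fundamental limitations of learning linear-quadratic regulators. arXiv:2303.15637, 2023.
- B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
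- W. S. Levine and M. Athans. On the determination of the optimal constant output feedback gains for linear multivariable systems. *IEEE Transactions on Automatic Control*, 15(1), 1970.
- X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11), 2010.
- M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020. arXiv:2001.09576.
- A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.
- I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni. How are policy gradient methods affected by the limits of control? *IEEE Conference on Decision and Control*, pages 5992–5999, 2022. Statement numbers refer to arXiv:2206.06863.
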